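# The Limits of Vanishing Adaptation in Kernel Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Hamiltonian Monte Carlo (KMC) refits a gradient surrogate to its own history with probability $a_t\to0$ at iteration $t$. For KMC lite on $\mathbb R^d$ with fixed tuning, we determine, up to a triple logarithm, how fast $a_t$ must vanish to guarantee convergence. Suppose that $d\ge2$, the tuning meets a mild explicit condition, and $a_t$ eventually exceeds a large multiple of $\log\log\log t/(t\log t)$. We construct a smooth, positive, bounded target on which the sampler, started from the target itself, escapes to infinity with probability arbitrarily close to one. This covers every schedule $t^{-\beta}$ with $0<\beta\le1$. Conversely, $a_t=O(1/(t\log t))$ gives convergence in total variation for every target density and every non-negative unbiased estimator of it. For deterministic refit times, both results hold at doubly exponential spacing, with different constants.

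## 1 Introduction

Adaptive Markov Chain Monte Carlo (MCMC) improves its proposals using the samples it has already produced. This feedback can change the limit of the chain, even when every transition kernel preserves the target. The usual remedy is to adapt less and less often.

Kernel Hamiltonian Monte Carlo (KMC), introduced by Strathmann et al. [1], is an algorithm of this kind for targets with intractable gradients. Its *lite* version fits a kernel exponential family to a random sub-sample of the history, and runs Hamiltonian dynamics on the fit. Following [2], the fit is renewed with probability $a_t$, where $a_t\to0$ and $\sum_t a_t=\infty$.

The justification given in [1] for these schedules is a theorem on uniformly ergodic kernels [3, Theorem 1]. It applies to bounded, exactly evaluated densities on the compact domains used in [1] to set up the estimator. The experiments and the geometric ergodicity result of [1] concern unbounded domains, however, and that result assumes that adaptation stops. This leaves open how much adaptation KMC tolerates on $\mathbb R^d$.

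In this paper, we show that the answer for KMC lite is $1/(t\log t)$, up to a factor $\log\log\log t$. Above this rate the sampler can be transient (Proposition 3). The example uses the published estimator and sub-sampling rule. It needs $d\ge2$, at least two leapfrog steps, and a regulariser that is not too large. At rate $O(1/(t\log t))$, which still allows infinitely many refits, the sampler converges for every target and every fixed tuning, including in Pseudo-Marginal MCMC (Proposition 4).

The failure comes from score matching itself. When the chain lingers near a point, the estimator builds a potential well there, and the well focuses trajectories back towards that point. This makes certain rare moves polynomially more likely. We construct a target on which these moves always lead outwards.

## 2 Background and Previous Work

Let $\pi$ be a probability density on $\mathbb R^d$. An evaluation at $x$ returns a number $w\ge0$ with law $M_x$ and mean $\pi(x)$; a common constant factor is immaterial. Exact evaluation is the case $w=\pi(x)$. As in [4], the state of the sampler is $\xi=(x,w)$ with $w>0$. We put
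$$m(d\xi)=dx\,M_x(dw),\qquad \bar\pi(d\xi)=w\,m(d\xi),$$
so that $\bar\pi$ has marginal $\pi$. Total variation distance is denoted by $\|\cdot\|$ and takes values in $[0,1]$.

**KMC lite.** The *tuning* consists of a sub-sample size $n$, a bandwidth $\sigma>0$, a regulariser $\lambda>0$, a step size $\epsilon>0$ and a number of steps $L$. It is fixed throughout. For $\mathbf z=(z_1,\dots,z_n)$, the surrogate log-density of [1, Proposition 1] is
$$f_{\mathbf z}(x)=\sum_{i=1}^n\alpha_ie^{-|x-z_i|^2/\sigma},\qquad \alpha=-\frac\sigma2(\mathbf C+\lambda I)^{-1}\mathbf b. \tag{1}$$
With $K_{ij}=e^{-|z_i-z_j|^2/\sigma}$, the entries of $\mathbf b$ and $\mathbf C$ are
$$\mathbf b_i=\sum_jK_{ij}\Big(\frac2\sigma|z_i-z_j|^2-d\Big),\qquad \mathbf C_{il}=\sum_jK_{ij}K_{lj}\langle z_i-z_j,z_l-z_j\rangle .$$

Given a surrogate $f$, a transition from $(x,w)$ draws $p\sim\mathcal N(0,I)$ and takes $L$ leapfrog steps with force $\nabla f$, ending at $(x',p')$. It then draws $w'\sim M_{x'}$ and accepts $(x',w')$ with probability
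$$\min\big\{1,(w'/w)\,e^{(|p|^2-|p'|^2)/2}\big\}.$$
The resulting kernel $P_f$ is $\bar\pi$-reversible. We write $A_f$ for its accepted part.

**Vanishing adaptation.** The surrogate is refitted at times $\tau_1<\tau_2<\cdots$, all at least $\max(n,2)$. Under a *random schedule*, each $t$ is a refit time independently with probability $a_t$. We also allow deterministic times.

At a refit time $t$, we draw $n$ indices uniformly from $\{1,\dots,t\}$, with or without replacement, and let $f_t$ be (1) for the corresponding positions. At other times $f_t=f_{t-1}$, and $f_0=0$. The state $\xi_t=(X_t,W_t)$ then moves according to $P_{f_t}$. The schedule, the index draws and the randomness used in transitions are independent.

**Convergence of adaptive MCMC.** The general theory combines diminishing adaptation with a containment condition [3]. On unbounded domains, convergence is typically derived from tail or simultaneous drift conditions [5, 6], or from assumed tightness of the process [7]. The closest positive result is that of Chimisov et al. [8]. They adapt at polynomially spaced times under drift conditions, and apply their theory to the kernel sampler of [2]. Proposition 4 adapts more rarely, but assumes nothing about the target. Proposition 3 shows that no polynomial spacing has this property for KMC lite.

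**Counter-examples.** Diminishing adaptation alone is known to be insufficient [9]. The closest example is the transient adaptive Gibbs sampler of Łatuszyński et al. [10], which climbs an infinite staircase; see also the adversarial chains of [11]. Our target is a staircase too. In those examples the adaptation rule is designed to cause the failure. Here the rule, the tuning and the schedule are given, and we choose only the target.

Our proofs also use the path method for Poincaré inequalities [12], splitting [13], and weak Poincaré arguments [14, 15].

## 3 Kernel Induced Transitions

We measure length in units of $L\epsilon$, so that $L\epsilon=1$. This divides $\sigma$ and $\lambda$ by $(L\epsilon)^2$ and leaves the algorithm unchanged. Positive constants $C,c$ depend only on $d$ and the tuning, and may change from line to line. Both propositions of this section are proved in Appendix A.

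**Bounds for all surrogates.** Long moves cost about as much as they do for a Gaussian random walk. Small sets can be much easier to hit, but only by a power.

**Proposition 1.** *There is $\kappa\in(0,1]$, depending only on $d$ and the tuning, such that the following hold for $f=0$ and every $f=f_{\mathbf z}$, and for every $\xi=(x,w)$.*

*(a) With $r=|x'-x|$,*
$$A_f(\xi,d\xi')\ge e^{-r^2/2-C(1+r)}\min(1,w'/w)\,m(d\xi').$$

*(b) If $|x'-x|\ge r$ and $w'\le v$ for all $\xi'\in B$, then*
$$A_f(\xi,B)\le e^{-r^2/2+C(1+r)}\min(1,v/w).$$

*(c) For measurable $0\le\varphi\le1$,*
$$A_f\varphi(\xi)\le C\Big(\int\min(1,w'/w)\,\varphi(\xi')\,m(d\xi')\Big)^{\kappa}.$$

**Focusing.** If all sub-sample points equal $o$, then $\mathbf C=0$ and (1) becomes
$$f(x)=\frac{\sigma dn^2}{2\lambda}\,e^{-|x-o|^2/\sigma}. \tag{2}$$
This well returns a whole sphere of momenta from $o$ to $o$, provided that
$$L\ge2\qquad\text{and}\qquad d\,(nL\epsilon)^2\ge10\lambda. \tag{3}$$
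Condition (3) does not depend on the unit of length. For example, with $n=1000$, $d=9$, $L=10$ and $\epsilon=0.01$, it holds for all $\lambda\le9000$.

**Proposition 2.** *Assume (3). There is $c>0$ such that the following holds for $0<\eta\le c$. If $x$ and all $z_i$ lie within distance $c\eta$ of a point $o$, then the proposal from $x$ under $f_{\mathbf z}$ satisfies*
$$\Pr\big(\eta/2\le|x'-o|\le\eta,\ |p|\le1/c\big)\ge c\eta .$$

For a random walk this probability has order $\eta^d$.

## 4 Escape under Vanishing Adaptation

We now turn the difference between $\eta$ and $\eta^d$ into transience. The following proposition is proved in Appendix B.

**Proposition 3.** *Let $d\ge2$ and assume (3). There are $C_0<\infty$ and $r_0>1$, depending only on $d$ and the tuning, with the following property. Suppose that either*

1. *the schedule is random and $a_t\ge C_0\dfrac{\log\log\log t}{t\log t}$ for all large $t$, or*
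2. *the schedule is deterministic and infinite, with $\tau_{j+1}\le\tau_j^{r_0}$ for all large $j$.*

*Then for every $\delta>0$ there is a smooth, strictly positive, bounded density $\pi$ with finite variance for which KMC lite, with exact evaluations and $X_0\sim\pi$, satisfies*
$$\Pr\big(|X_t|\to\infty\big)\ge1-\delta .$$

Both convergence in distribution and the law of large numbers therefore fail. Yet every fixed kernel $P_f$, including the random walk $P_0$, is irreducible and aperiodic by Proposition 1(a).

**The target.** We describe an unnormalised, piecewise constant density, which is smoothed at the end of the proof. Fix an integer $R\ge4$ such that
$$q:=R^2\ge\max(3d,\,12/\kappa).$$
For a small $\gamma>0$ and a large $Q_0$, set
$$Q_k=Q_0^{(1+\gamma)^k},\qquad \ell_k=\big\lceil\sqrt{2\log Q_k}\,\big\rceil,\qquad N_k=\lceil Q_k^4\rceil,\qquad \rho_k=Q_k^{-5q}.$$
Let $y_0=0$ and $y_{k+1}=y_k+4R\ell_k$. Level $k\ge0$ has centres
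$$o_{k,j}=(y_k,\,3R\ell_kj,\,0,\dots,0),\qquad 1\le j\le N_k,$$
and consists of three kinds of sets.

- The *core* $U_{k,j}$ is the ball of volume $Q_k^{-q}$ around $o_{k,j}$. It has density $1$.
- The *shell* $V_{k,j}$ is the rest of the ball of radius $Q_k^{-2}$ around $o_{k,j}$. It has density $\rho_k$.
- The *reservoir* is
$$S_k=[y_k+3\ell_k,\ y_k+3R\ell_k]\times[0,\ 3R\ell_{k+1}N_{k+1}]\times[0,1]^{d-2}.$$
Its *last layer*, where $x^{(1)}\ge y_k+3R\ell_k-1$, has density $\rho_kQ_k^{q-3}$. The rest has density $\rho_k$.

The density is zero elsewhere. We write $U_k$ and $V_k$ for the unions over $j$.

**Cores as valves.** Drop the index $k$ and ignore small powers of $Q$. From a core, the chain falls back to the previous reservoir at rate $\rho Q^{-3}$. If no sub-sample point is nearby, it enters the shell at rate at most $\rho Q^{-4}$. Once the sub-sample lies in the core, Proposition 2 raises this rate to at least $\rho Q^{-2}$. The chain waits long enough for such a refit, so it leaves through the shell and reaches $S_k$.

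Reversibility makes this core easier to re-enter as well. But a sub-sample affects at most $n$ of the $Q^4$ cores, so the flow from $S_k$ into the next level still exceeds the flow back by a factor $Q$. The waiting times grow doubly exponentially in $k$, which is why very sparse refits suffice.

## 5 A Schedule for All Targets

Slightly sparser refits rule out every such example. The next proposition is proved in Appendix C.

**Proposition 4.** *For every $d\ge1$ and every tuning there is $r_1<\infty$ with the following property. Suppose that either*

1. *the schedule is random and $a_t=O(1/(t\log t))$, or*
2. *the schedule is deterministic, with $\tau_{j+1}\ge\tau_j^{r_1}$ for all large $j$.*

*Then for every density $\pi$, every non-negative unbiased estimator, and every starting state with $w>0$, KMC lite satisfies $\|\mathcal L(X_t)-\pi\|\to0$.*

The proof bounds the harm that past refits can do. With high probability, a refit at time $\tau$ multiplies the time needed to return to the bulk of the target by at most a power of $\tau$. The exponent does not depend on the target. A long enough pause therefore restores equilibrium, and a bounded number of later refits barely disturbs it.

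For $d\ge2$ and under (3), the two propositions meet on the schedules $\tau_j=\lceil\exp(r^j)\rceil$. KMC lite converges for every target when $r>r_1$, and can be transient when $1<r<r_0$. In both cases there are $\Theta(\log\log t)$ refits by time $t$.

## 6 Discussion

We have located the rate of vanishing adaptation at which KMC lite stops being asymptotically exact for all targets on $\mathbb R^d$. The schedule $1/(t\log t)$ meets the requirements of [1] and is always valid. The schedule $1/t$ also meets them, but needs an assumption on the target. Our example is artificial and its time scales are very long, so it limits the possible guarantees without predicting failure in typical applications.

A factor $\log\log\log t$ remains between the two results for random schedules. We have no counter-example for $d=1$ or for tunings that violate (3), and we do not treat randomised or cross-validated tuning. The corresponding thresholds for KMC finite and for the sampler of [2] remain open.

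# Appendix

Section A proves Propositions 1 and 2 and records an inequality used in both main proofs. Sections B and C prove Propositions 3 and 4.

## A One-step Estimates

### Proof of Proposition 1

The matrix $\mathbf C$ is positive semi-definite and $|\mathbf b_i|\le n(d+1)$, so $|\alpha|\le C$. Hence $\nabla f$ is entire, and it and each of its derivatives are bounded on $\{|\operatorname{Im}x|\le1\}$, uniformly in $\mathbf z$. Write $\Psi(p)=x'$ and $J=\det D\Psi$. Since the force is bounded,
$$|\Psi(p)-x-p|\le C_1,\qquad |p'-p|\le C_1. \tag{4}$$

As $\nabla f$ is real on $\mathbb R^d$, a leapfrog step increases small imaginary parts by at most a constant factor. Thus $\Psi(p)-x-p$ is holomorphic and uniformly bounded on a strip $\{|\operatorname{Im}p|<c\}$. By Cauchy's estimates, each derivative of $\Psi$ is uniformly bounded on a smaller strip.

By (4) and Brouwer's theorem, the image under $\Psi$ of the ball of radius $C_1+1$ around any $p_0$ contains the unit ball around $x+p_0$. So $\Psi$ is onto, and
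$$\int_{|p-p_0|\le C_1+1}|J(p)|\,dp\ge c. \tag{5}$$

**Parts (a) and (b).** The momentum density times the acceptance probability is a constant multiple of
$$\min\{e^{-|p|^2/2},\,(w'/w)e^{-|p'|^2/2}\}.$$
Part (a) follows from (4), surjectivity, and the area formula with $|J|\le C$. For (b), bound this minimum by $\min(1,v/w)e^{-|p|^2/2+C|p|}$ and integrate over $|p|\ge r-C_1$.

**Part (c).** There is $j_0\ge1$ such that
$$\max_{|\beta|\le j_0}|\partial^\beta J(p)|\ge c\qquad\text{for all }f,\ x\text{ and real }p.$$
Otherwise Montel's theorem would give translates of such Jacobians that converge locally uniformly to a function with vanishing Taylor series. That function is zero, contradicting (5).

Consequently, on a ball of fixed radius around any point, some directional derivative of $J$ of order at most $j_0$ has modulus at least $c$. We use the one-dimensional sublevel estimate (see [16]): if $j\ge1$ and $|g^{(j)}|\ge c$ on an interval, then $\{|g|\le\theta\}$ has length at most $C_j(\theta/c)^{1/j}$ in that interval. The case of order zero is immediate. Fubini's theorem and summation over a cover by such balls give
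$$\Pr(|J(p)|\le\theta)\le C\theta^{1/j_0},\qquad 0<\theta\le1/2.$$

Discard the momenta with $|J(p)|\le\theta$ or $|p|^2>\log(1/\theta)$. They have probability at most $C\theta^c$. At the remaining momenta, the least singular value of $D\Psi$ is at least $c\theta$. Since $D^2\Psi$ is bounded, they split into at most $\theta^{-C}$ pieces on each of which $\Psi$ is injective.

These momenta therefore contribute a proposal density of at most $\theta^{-C}$ with respect to $m$. Their acceptance probability is at most $\theta^{-1/2}\min(1,w'/w)$. So
$$A_f\varphi(\xi)\le C\theta^c+\theta^{-C}\int\min(1,w'/w)\,\varphi\,dm .$$
Optimising over $\theta$ gives (c). ∎

### Proof of Proposition 2

Translate so that $o=0$. First let $x$ and all $z_i$ be $0$, and write (2) as $g(|x|)$, with $g$ even. For a unit vector $e$ and $p=re$, the leapfrog positions are $u_ie$, where
$$u_0=0,\qquad u_1=\epsilon r,\qquad u_{i+1}-2u_i+u_{i-1}=\epsilon^2g'(u_i).$$
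Subject to $u_0=u_L=0$, this recursion characterises the critical points of
$$\frac1{2\epsilon^2}\sum_{i=0}^{L-1}(u_{i+1}-u_i)^2+\sum_{i=1}^{L-1}g(u_i).$$
This function is coercive, so it has a minimiser. For $u_i=i(L-i)$,
$$\frac{\sum_i(u_{i+1}-u_i)^2}{\sum_iu_i^2}=\frac{10}{L^2+1}.$$
Since $g''(0)=-dn^2/\lambda$, condition (3) shows that $0$ is not a minimiser. A minimiser has $u_1\ne0$ by the recursion, and by symmetry we may take $u_1>0$. Thus there is $r_*>0$ with $\Psi(r_*e)=0$ for every $e$.

Now let $x$ and the $z_i$ lie within $c\eta$ of $0$. The coefficients $\alpha$ are smooth in $\mathbf z$, so the force changes uniformly by $O(c\eta)$. For small $c$, it follows that $|\Psi(r_*e)|\le\eta/2$ for every $e$. By (4), $|\Psi(re)|\ge1$ at $r=r_*+C_1+2$.

The function $r\mapsto|\Psi(re)|$ is $C$-Lipschitz. It therefore lies in $[\eta/2,\eta]$ on a subset of $[r_*,r_*+C_1+2]$ of length at least $\eta/(2C)$. The density of $|p|$ is bounded below on this interval, and integrating over $e$ completes the proof. ∎

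### Links between sets

Define the Dirichlet form
$$\mathcal E_f(\varphi)=\frac12\iint(\varphi(\xi)-\varphi(\xi'))^2\,\bar\pi(d\xi)P_f(\xi,d\xi').$$
For sets $B,B'$ of finite positive $m$-measure, let $D(B,B')^2$ be the $m\otimes m$-average of $(\varphi(\xi)-\varphi(\xi'))^2$ over $B\times B'$. By Minkowski's inequality, $D$ satisfies the triangle inequality.

Suppose that $w\ge v$ on $B\cup B'$, and that $|x-x'|\le r$ on $B\times B'$. Proposition 1(a) gives
$$v\,m(B)m(B')\,e^{-r^2/2-C(1+r)}\,D(B,B')^2\le\iint_{B\times B'}(\varphi(\xi)-\varphi(\xi'))^2\,\bar\pi(d\xi)P_f(\xi,d\xi'). \tag{6}$$
Over disjoint products $B\times B'$, the right-hand sides sum to at most $2\mathcal E_f(\varphi)$.

## B Transience of KMC lite

**Notation.** We use the unnormalised density of Section 4 and identify states with positions. At level $k$, write $Q,\ell,\rho,S$ for $Q_k,\ell_k,\rho_k,S_k$, and put $G=S\cup V_k$. Sets of level $-1$ are empty.

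We write $u\lesssim v$ if $u\le Q^{C\gamma+o(1)}v$. Here $C$ is independent of $\gamma$, and $o(1)\to0$ as $Q_0\to\infty$, uniformly in $k$ and in the surrogate. We use finitely many such estimates. We fix $\gamma<1/10$ small and then take $Q_0$ large, so that every hidden factor is at most $Q^{1/10}$.

Replacing $k$ by $k\pm1$ in a power of $Q_k$ changes only the hidden factor. For moves of length $r\ell+O(1)$, the exponential factors in Proposition 1 equal $Q^{-r^2+o(1)}$. Call a move *far* if its length is at least $3R\ell-2$. Far moves have probability $\lesssim Q^{-9q}$ from any state.

The reservoir satisfies $\rho Q^{q+1}\lesssim\pi(S)\lesssim\rho Q^{q+1}$, and the shells satisfy $\pi(V_k)\le C\rho$.

### B.1 Estimates for an arbitrary surrogate

**Transition probabilities.** From a core $U_{k,j}$, a move that is not far can reach only that core, its shell, $S_{k-1}$, or the part of $S$ with density $\rho$. The distances to the last two sets are $R\ell_{k-1}+O(1)$ and $3\ell+O(1)$. For $x\in U_{k,j}$, Proposition 1(b) gives
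$$P_f(x,V_{k,j})\le C\rho,\qquad P_f(x,S)\lesssim\rho Q^{-9},\qquad P_f\big(x,(U_{k,j}\cup V_{k,j})^c\big)\lesssim\rho Q^{-3}. \tag{7}$$

From a shell, Proposition 1(c) bounds the probability of entering its core by $CQ^{-q\kappa}\le CQ^{-12}$. Together with (a) and (b), this gives, for $x\in V_{k,j}$,
$$P_f(x,S)\gtrsim Q^{-9},\qquad P_f\big(x,(V_{k,j}\cup S)^c\big)\lesssim Q^{-12}. \tag{8}$$

The rest of the support is at distance at least $3\ell-1$ from $S$. So for $x\in S$,
$$P_f(x,S^c)\lesssim Q^{-9}. \tag{9}$$

**Unwanted flow out of $G$.** We claim that
$$\int_G\pi(x)\,P_f\big(x,(G\cup U_{k+1})^c\big)\,dx\lesssim\rho Q^{-q}. \tag{10}$$
By reversibility, each contribution can be estimated from either end. There are five kinds.

1. *A shell and its own core.* For all but at most $n$ values of $j$, no sub-sample point is within $\ell$ of $o_{k,j}$. Fix such a $j$. A move from the core to the shell needs $|p|\le C$. All trajectories with $|p|\le C$ stay within a constant distance of $o_{k,j}$, where $\nabla^2f=o(1)$. Hence $D\Psi=I+o(1)$ on this ball of momenta, and $P_f(x,V_{k,j})\le C\rho Q^{-2d}$ for $x\in U_{k,j}$. Using (7) for the other values of $j$, the total flow is at most
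$$C\rho Q^{-q}(n+N_kQ^{-2d})\le C\rho Q^{-q}.$$
2. *$S$ and $U_k$.* By (7), the flow is $\lesssim N_kQ^{-q}\rho Q^{-9}$.
3. *$V_k$ and $S_{k-1}$, or $V_{k+1}$ and $S$.* The shells have total mass $\lesssim\rho$, and the move has probability $\lesssim Q^{-q}$.
4. *$S$ and a neighbouring reservoir.* Estimate from the reservoir of higher level. Outside its last layer it has mass $\lesssim\rho Q^4$, and the move has probability $\lesssim Q^{-(R+3)^2}\le Q^{-q-9}$. Moves from its last layer are far, and contribute $\lesssim\rho Q^{q+1-9q}$.
5. *All other moves.* These are far, and contribute $\lesssim\pi(G)Q^{-9q}$.

This proves (10).

**Two Poincaré inequalities.** Let $\mathcal E_f^S$ be the part of $\mathcal E_f$ that comes from $S\times S$. Order the unit cubes of $S$ as $B_1,\dots,B_H$, where $H\lesssim Q^4$, along a path of neighbours that sweeps the layers from left to right. Their densities $v_i$ are non-decreasing. By (6) and Cauchy–Schwarz, for $i<H$,
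$$v_iD(B_i,B_H)^2\le H\sum_{l=i}^{H-1}v_lD(B_l,B_{l+1})^2\le CH\,\mathcal E_f^S(\varphi).$$
The same bound for $i=H$ follows directly from (6). Let $\bar\varphi$ be the $\pi$-mean of $\varphi$ on $S$. Summing over $i$ gives
$$\int_S(\varphi-\bar\varphi)^2\,\pi\lesssim Q^8\,\mathcal E^S_f(\varphi). \tag{11}$$

Next let $\varphi$ vanish outside $G$. For each core of level $k+1$, choose a nearest cube in the last layer of $S$. These cubes are distinct, and their union $S'$ has $\pi(S')\gtrsim\pi(S)$. Each core has volume $\gtrsim Q^{-q}$ and lies at distance $R\ell+O(1)$ from its cube. Summing (6) over these pairs gives
$$\int_{S'}\varphi^2\,\pi\lesssim Q^{2q}\mathcal E_f(\varphi).$$
By (11), the same bound holds for $\pi(S')\bar\varphi^2$, and hence for $\int_S\varphi^2\pi$.

Finally, link each shell to a nearest cube of $S$. These cubes are again distinct, so (6) gives $\int_{V_k}\varphi^2\pi\lesssim Q^9\mathcal E_f(\varphi)+\int_S\varphi^2\pi$. Therefore
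$$\int_G\varphi^2\,\pi\lesssim Q^{2q}\,\mathcal E_f(\varphi)\qquad\text{whenever }\varphi=0\text{ outside }G. \tag{12}$$

### B.2 Crossing one level

Condition on the schedule. Put
$$T_k=Q_k^{5q+5/2}\quad(k\ge-1),\qquad I_k=\big[T_k^{1-\gamma/4},\,T_k/2\big].$$

**Lemma 5.** *Suppose that $I_k$ contains a refit time, and that the chain is in a core of level $k$ at a stopping time $s\le2T_{k-1}$. With conditional probability at least $1-Q_k^{-\gamma}$, it enters $U_{k+1}$ by time $2T_k$ and stays in level $k$ until then.*

*Proof.* Write $T=T_k$. We follow the chain through four phases.

**Leaving the core.** By (7), the probability of leaving the core before time $T$ other than into its shell is $\lesssim T\rho Q^{-3}=Q^{-1/2}$. The probability of leaving it within $Q^{5q-1}$ steps is at most $C/Q$.

Call $t\in[T/2,T-1]$ *fresh* if all indices drawn at the last refit up to time $t$ exceed $s$. That refit occurs no earlier than $T^{1-\gamma/4}$, whereas $s\le2T^{1-\gamma/2}$. So $t$ fails to be fresh with probability at most $2nT^{-\gamma/4}$. By Markov's inequality, at least half of these times are fresh, except with probability $4nT^{-\gamma/4}$.

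Freshness depends only on the index draws. If the chain has not left the core by a fresh time, the whole sub-sample lies in the core, whose radius is $O(Q^{-3})$. Proposition 2 with $\eta=Q^{-2}$ then gives a proposal in the shell, with bounded momentum, with probability at least $cQ^{-2}$. It is accepted with probability at least $c\rho$. Given such index draws, the chain thus remains in the core until $T$ with probability at most
$$\exp(-cT\rho Q^{-2})=\exp(-cQ^{1/2}).$$

**Leaving the shell.** By (8), the chain passes from the shell directly to $S$ within $Q^{10}$ steps, except with probability $\lesssim Q^{-2}$. Let $s'$ be its arrival time. On the events considered so far, $Q^{5q-1}\le s'\le T+Q^{10}$.

**Mixing in the reservoir.** Put $\Lambda=\lceil Q^{2q+1/2}\rceil$. The probability that some index drawn during $(s',s'+2\Lambda]$ exceeds $s'$ is at most $4n\Lambda^2/s'\le CQ^{2-q}$. Condition on the past at $s'$, and on index draws for which this does not happen. The next $2\Lambda$ surrogates are then determined, so the process is a time-inhomogeneous Markov chain with $\pi$-reversible kernels.

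Consider these kernels with all moves out of $S$ rejected, and let $\nu=\pi(\cdot\mid S)$. By Proposition 1(a), each dominates $c\Pi$, where $\Pi$ resamples uniformly in the current unit cube. As $\Pi$ is an orthogonal projection, each kernel has spectrum in $[-1+c,1]$. By (11), each therefore contracts mean-zero functions in $L^2(\nu)$ by a factor of at most $1-Q^{-8.1}$.

A $\Pi$-move occurs within $\lceil Q\rceil$ steps, except with probability $e^{-cQ}$. After it, the law has density at most $Q^{q+2}$ with respect to $\nu$. So after $\lceil Q^{17/2}\rceil$ steps the restricted chain is within $Q^{-1}$ of $\nu$. By (9), the true chain agrees with it up to then, except with probability $\lesssim Q^{-1/2}$.

**Entering the next level.** At the cost of these errors, we may start the next $\Lambda$ steps from $\nu$. Each kernel killed on leaving $G$ is self-adjoint and preserves positivity, so its norm is the supremum of its spectrum. By (12), this norm is at most $1-Q^{-2q-0.1}$. The chain therefore stays in $G$ for all $\Lambda$ steps with probability at most $C\exp(-Q^{0.4})$.

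At each of these steps its law is bounded by $\pi/\pi(S)$, because all the kernels preserve $\pi$. By (10), the probability of leaving $G$ other than into $U_{k+1}$ is
$$\lesssim\frac{\Lambda\,\rho Q^{-q}}{\rho Q^{q+1}}\lesssim Q^{-1/2}.$$

The chain thus arrives by time $T+Q^{10}+2\Lambda\le2T$. For large $Q_0$, the failure probabilities sum to at most $Q^{-\gamma}$. ∎

### B.3 Proof of Proposition 3

**The piecewise constant target.** Level $k$ has mass $(1+o(1))Q_k^{4-q}$, almost all of it in cores, and lies in $\{|x|\lesssim Q_k^4\}$. Since $q\ge16$, the density has finite mass and second moment. The share of the mass in $U_0$ tends to one as $Q_0\to\infty$.

Suppose that every $I_k$ contains a refit time. Lemma 5 then applies successively to all levels. From $U_0$, the chain satisfies $X_t^{(1)}\to\infty$ with probability at least $1-\sum_kQ_k^{-\gamma}$, which tends to one as $Q_0\to\infty$.

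**The schedule.** In the deterministic case take $r_0=1+\gamma/4$. For large $Q_0$, the first refit time at or after $T_k^{1-\gamma/4}$ is at most $T_k^{1-\gamma^2/16}\le T_k/2$. So every $I_k$ contains one.

In the random case take $C_0=10/\gamma$. For large $Q_0$,
$$\sum_{t\in I_k}a_t\ge\frac{C_0\gamma}5\log\log\log T_k=2\log\log\log T_k .$$
The probability that some $I_k$ contains no refit time is therefore at most
$$\sum_{k\ge0}\big(\log\log T_0+k\log(1+\gamma)\big)^{-2},$$
which tends to zero as $Q_0\to\infty$.

**Smoothing.** Put $\tilde\pi=\chi\pi+(1-\chi)b$. Here $b$ is smooth, positive, small and rapidly decaying. The smooth cut-off $0\le\chi\le1$ is supported in the interiors of the pieces on which $\pi$ is a positive constant.

These pieces form a locally finite family. We can therefore choose $\chi$ and $b$ so that $Z=\{\tilde\pi\ne\pi\}$ satisfies
$$(\pi+\tilde\pi)\big(Z\cap\{x^{(1)}\ge y_{k-1}\}\big)\le Q_k^{-14q/\kappa}\qquad\text{for all }k\ge0,$$
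where $y_{-1}=-\infty$. The density $\tilde\pi$ is smooth, positive and bounded, with finite second moment. The two normalised densities differ by $o(1)$ in total variation, and both give $Z$ probability $o(1)$.

Run the samplers for $\pi$ and $\tilde\pi$ from a common point outside $Z$, with the same randomness. They agree until one of them accepts a move into $Z$. At level $k$ the current density is at least $\rho_k$, and moves to $\{x^{(1)}<y_{k-1}\}$ are far. By Proposition 1(b) and (c), they separate with probability $\lesssim Q_k^{-9q}$ per step. Over at most $2T_k$ steps at each level, these probabilities sum to $o(1)$.

Taking $Q_0$ large and normalising $\tilde\pi$ completes the proof. ∎

## C Ergodicity of KMC lite

**Notation.** Fix the target, the estimator and the starting state. Constants $C'$ may depend on them, whereas $C$ and $c$ still do not. For a deterministic schedule, put
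$$\Delta_t=\big\|\mathcal L(f_t,\xi_t)-\mathcal L(f_t)\otimes\bar\pi\big\|.$$
For a random schedule, $\Delta_t$ denotes this quantity conditional on the schedule. It suffices to show that $\mathbb E\Delta_t\to0$.

### C.1 Uniform mixing of the fixed kernels

Choose a set $B_0$ with $m(B_0)>0$ on which $|x|$, $w$ and $1/w$ are bounded, and let $\nu=\bar\pi(\cdot\mid B_0)$. By Proposition 1(a), there is a function $h>0$, independent of $f$, such that
$$P_f(\xi,\cdot)\ge h(\xi)\nu,\qquad h\ge h_0>0\ \text{ on }B_0 .$$

The kernel $\tilde P_f=P_f-h_0\mathbf 1_{B_0}\otimes\nu$ is self-adjoint. It describes the chain until its first regeneration from $\nu$. Put
$$\varphi=\varphi_{f,s}=\frac1s\sum_{i=0}^{s-1}\tilde P_f^i\mathbf 1 .$$
Then $0\le\varphi\le1$, and $\varphi(\xi)$ bounds the probability of no regeneration in $s$ steps. Hence
$$\|P_f^{2s}(\xi,\cdot)-\bar\pi\|\le\varphi_{f,s}(\xi)+\|\nu P_f^s-\bar\pi\|. \tag{13}$$

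Also $(I-\tilde P_f)\varphi\le1/s$. Integrating this against $\varphi\,d\bar\pi$ gives
$$\mathcal E_f(\varphi)+h_0\bar\pi(B_0)\,\nu(\varphi)^2\le1/s. \tag{14}$$
Using instead $\tilde P_f\le P_f$ gives the pointwise bound
$$A_f\mathbf 1(\xi)\,\varphi(\xi)\le1/s+A_f\varphi(\xi). \tag{15}$$

**Lemma 6.** *As $s\to\infty$, both $\sup_f\|\nu P_f^s-\bar\pi\|$ and*
$$\beta(s):=\sup_f\int\|P_f^s(\xi,\cdot)-\bar\pi\|\,\bar\pi(d\xi)$$
*tend to zero.*

*Proof.* The density $u_i$ of $\nu P_f^i$ with respect to $\bar\pi$ is bounded by $1/\bar\pi(B_0)$. By reversibility, $P_f(\xi,\cdot)\ge h\bar\pi/\bar\pi(B_0)$ for almost every $\xi\in B_0$. So
$$\bar\pi(u_i^2)-\bar\pi(u_{i+1}^2)=\int\operatorname{Var}_{P_f(\xi,\cdot)}(u_i)\,\bar\pi(d\xi)\ge\inf_{y\in\mathbb R}\int h\,(u_i-y)^2\,d\bar\pi .$$
For some $i<s$ the left side is at most $C'/s$. Since $h>0$, that $u_i$ is close to a constant in $\bar\pi$-probability, uniformly in $f$. Being bounded with mean one, it is close to one in $L^1$. The distance to $\bar\pi$ is non-increasing in $i$, which proves the first claim.

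By (14) and the minorisation, $\int h\varphi_{f,s}^2\,d\bar\pi\le C'/s$. Thus $\sup_f\bar\pi(\varphi_{f,s})\to0$, and (13) gives the second claim. ∎

### C.2 Recovery after a pause

For a constant $c_0\in(0,1/4]$, call $t$ a *recovery time* if
$$\sum_{\tau_j\le t}\log\tau_j\le c_0\log t.$$

**Lemma 7.** *There is a choice of $c_0$, depending only on $d$ and the tuning, such that $\Delta_t\to0$ as $t\to\infty$, uniformly over deterministic schedules for which $t$ is a recovery time.*

*Proof.* Let $\tau_1,\dots,\tau_l$ be the refit times up to $t$, let $\tau_0=0$, and put $Y=t^{2c_0}$. Since $l!\le t^{c_0}$, we have $l=o(\log t)$ uniformly. We can therefore choose $M=M(t)\to\infty$ such that $\prod_{j=1}^{l}(M\tau_j)\le Y$. Below, $t$ is large enough for any constant $C'$ to be absorbed in a factor $Y$.

**The density estimate stays polynomially large.** Between $\tau_{j-1}$ and $\tau_j$ the kernel $P_f$ is fixed. Let $\xi=(x,w)$ be the state at the start of this period, and put $u=M\tau_j$. For $\theta<1$, let
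$$B=\{\xi':|x'-x|\le u^2,\ w'\le\theta w\}.$$
Then $\bar\pi(B)\le Cu^{2d}\theta w$.

Let $\psi(\xi')$ be the probability that the $P_f$-chain from $\xi'$ is in $B$ at one of the times $0,\dots,\tau_j-1$. Stationarity gives $\bar\pi(\psi)\le u\bar\pi(B)$. Decomposing at the first accepted move and using Proposition 1(c), the probability of visiting $B$ in this period is at most
$$u\,A_f\psi(\xi)\le Cu\big(\bar\pi(\psi)/w\big)^\kappa\le Cu\,(u^{2d+1}\theta)^\kappa.$$
This is at most $u^{-2}$ for $\theta=u^{-C}$. By Proposition 1(b), the probability of travelling further than $u^2$ is also at most $u^{-2}$.

These errors sum over $j$ to $O(M^{-2})$. Multiplying the factors $\theta$, we obtain, with probability $1-o(1)$,
$$W_i\ge Y^{-C_2}\qquad\text{for all }i\le\tau_l .$$

**The chain leaves a trail of large sets.** By Proposition 1(b), with probability $1-o(1)$ all moves up to $\tau_l\le Y$ have length at most $\sqrt{6\log Y}$. For a unit grid cube $I$, put $B_I=I\times[Y^{-C_2},\infty)$.

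Take the union of $\{w>Y^{C_3}\}$ with all $B_I$ that lie within distance $Y^2$ of $X_0$ and have $m(B_I)<Y^{-C_3}$. This union has $m$-measure at most $CY^{2d-C_3}$. If $C_3$ is large, Proposition 1(c) shows that, with probability $1-o(1)$, no accepted move up to $\tau_l$ enters it. We work on the intersection of these events.

**The trail leads back to $B_0$.** Put $\xi=(x,w)=\xi_{\tau_l}$, $f=f_{\tau_l}$, $s=\lfloor t/3\rfloor$ and $\varphi=\varphi_{f,s}$. Start from $B_0$ and list the sets $B_I$ entered by successive accepted moves. Call the last set in the list $B_*$; it is $B_0$ if no move was accepted.

There are at most $Y$ links, each of length $O(\sqrt{\log Y})$. Every set in the list has measure at least $Y^{-C}$, and its density estimates are at least $Y^{-C}$. By (6), (14) and the triangle inequality,
$$D(B_0,B_*)^2\le Y^C/s.$$
By (14), the mean of $\varphi^2$ on $B_0$ is at most $C'/s$. Its $m$-mean on $B_*$ is therefore at most $Y^C/s$.

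It remains to bound $\varphi$ at the single state $\xi$. Since $w\le Y^{C_3}$, Proposition 1(a) applied to $B_*$ gives $A_f\mathbf 1(\xi)\ge Y^{-C_4}$. Let
$$F=\{\xi':|x'-x|^2\le(2C_4+4)\log Y\}.$$
By Proposition 1(b), $A_f(\xi,F^c)\le Y^{-C_4-1}$.

For $\xi'\in F$ and $\xi''\in B_*$, we have $\min(w',w'')\ge Y^{-C}\min(1,w'/w)$. Apply Proposition 1(a) to the part of $\mathcal E_f(\varphi)$ on $F\times B_*$, and use the bound on $B_*$. This gives
$$\int_F\min(1,w'/w)\,\varphi^2\,dm\le Y^C/s.$$
As $m(F)\le Y$, Cauchy–Schwarz and Proposition 1(c) yield $A_f(\varphi\mathbf 1_F)(\xi)\le Y^Cs^{-\kappa/2}$. By (15),
$$\varphi(\xi)\le Y^{-1}+Y^{C_5}s^{-\kappa/2}.$$

The exponent $C_5$ does not depend on the target or on $c_0$. Choose $c_0<\kappa/(4C_5)$, so that the right side tends to zero. There is no refit in $(\tau_l,t]$, and $t-\tau_l\ge2s$. The claim now follows from (13) and Lemma 6. ∎

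### C.3 Proof of Proposition 4

**The effect of one refit.** Between refits $\Delta_t$ is non-increasing, since each $P_f$ preserves $\bar\pi$. If $\tau>s$ is a refit time and $(\tau-s,\tau)$ contains no other, then
$$\Delta_\tau\le\Delta_{\tau-s}+\beta(s)+ns/\tau. \tag{16}$$
Indeed, except with probability $ns/\tau$, all indices drawn at $\tau$ are at most $\tau-s$. In that case $f_\tau$ is determined by these indices and the past at $\tau-s$. Given both, $\xi_\tau$ has law $P^s_{f_{\tau-s}}(\xi_{\tau-s},\cdot)$. The expected distance of this law from $\bar\pi$ is at most $\Delta_{\tau-s}+\beta(s)$.

**Deterministic schedules.** Finite schedules are covered by Lemma 7. Otherwise, take $r_1=4/c_0$. Then
$$\sum_{i\le j}\log\tau_i\le2\log\tau_j+O(1)\le\frac{c_0}2\log\tau_{j+1}+O(1).$$
For fixed $s$ and large $j$, the time $\tau_{j+1}-s$ is thus a recovery time. Lemma 7 and (16) give $\limsup_t\Delta_t\le\beta(s)$. Now let $s\to\infty$.

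**Random schedules.** Choose $A\ge1$ with $a_t\le A/(t\log t)$ for all $t\ge2$. Then
$$\mathbb E\sum_{\tau_j\le u}\log\tau_j\le A\log u. \tag{17}$$
Fix $\delta>0$. We first find a recent recovery time. For $\theta\in(0,1)$, put $t_i=\lfloor t^{\theta^i}\rfloor$ and consider the independent events
$$E_i=\Big\{\sum_{t_{i+1}<\tau_j\le t_i}\log\tau_j\le\frac{c_0}2\log t_i\Big\}.$$

Let $\eta=c_0/(4A)$. For fixed $i$ and large $t$, the interval $(t_i^\eta,t_i]$ contains no refit with probability at least $\eta^A/2$. Independently, (17) and Markov's inequality show that the refits up to $t_i^\eta$ contribute at most $(c_0/2)\log t_i$ with probability at least $1/2$. Hence $\Pr(E_i)\ge\eta^A/4$, whatever the value of $\theta$.

Choose $N$ with $(1-\eta^A/4)^N\le\delta$. Then choose $\theta$ so small that, by (17) and for large $t$, with probability at least $1-\delta$,
$$\sum_{\tau_j\le t_{i+1}}\log\tau_j\le\frac{c_0}2\log t_i\qquad\text{for all }i<N.$$
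With probability at least $1-2\delta$, one of $t_0,\dots,t_{N-1}$ is therefore a recovery time.

For large $t$, the expected number of refits in $(t_N,t]$ is at most $AN\log(1/\theta)+1$. For fixed $s$, the probability that one of them falls within $s$ steps of another, or of some $t_i$, tends to zero. Apply Lemma 7 at the recovery time and (16) at each later refit. This gives
$$\limsup_{t\to\infty}\mathbb E\Delta_t\le2\delta+\big(AN\log(1/\theta)+1\big)\,\beta(s).$$
Letting $s\to\infty$ and then $\delta\to0$ completes the proof. ∎
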